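# The Information Cost of Private Constraints in Generalized Nash Equilibrium Seeking over Public Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the players of a networked game must reveal about their private linear equality constraints in order to find a generalized Nash equilibrium (GNE). Each of $N$ players has a scalar action and one coupled constraint, drawn independently and uniformly from a diagonally dominant family. The players share no secret randomness, and a computationally unbounded listener hears every message. Suppose that the messages determine the GNE to expected accuracy $\varepsilon$. We prove that, for fixed $N$ and $\varepsilon\to0$, they reveal at least $(1-o(1))\binom N2\log\log(1/\varepsilon)$ nats about the constraints beyond what the exact GNE reveals. The bound covers randomized algorithms with any finite number of rounds and arbitrary real messages. A noisy best-response iteration attains it, including the leading constant.

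## I. Introduction

In a generalized Nash game, the actions available to a player depend on what the others do. Salehisadaghiani and Pavel [1] study a model in which this dependence is private: player $i$ owns a constraint $A^ix=b^i$ and is not asked to share it. In their ADMM algorithm, only estimates and multipliers are transmitted.

A constraint that is never transmitted can still be inferred from the messages. Under Assumption 1 of [1] this risk is easily avoided. That assumption provides a matrix $B^i$ which turns the constraint into $A_i^ix_i=B^ib^i$, so a player with $A_i^i\ne0$ finds its equilibrium action without communicating. The algorithm, however, is also proposed for constraints that violate the assumption. We ask how private such constraints can remain under any algorithm.

The equilibrium itself says something about the constraints, so we count only the additional information. Verifying a GNE needs none, since each player can check its own constraint. We show that finding one has a cost that grows without bound as the accuracy improves.

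***Related Works.*** The closest work is [2]. It proves that a global eavesdropper can reconstruct the local equations from two standard distributed linear solvers, and it proposes noisy and masked variants. Masking schemes for aggregative games and linear systems appear in [3], [4]; they need links that the adversary cannot observe. Recent GNE dynamics avoid exchanging multipliers, partly for privacy [5]. These results concern particular algorithms.

Lower bounds for general algorithms are known for differentially private equilibrium computation in polymatrix games [6]. They are also known for the communication needed to solve linear systems [7]. The all-channel impossibility in [6] uses the sensitivity of the equilibrium, and the $\Omega(d^2L)$ bound in [7] uses the entropy of the solution. Neither argument applies when the listener is given the solution for free.

Kushilevitz [8] characterized the finite two-party functions that can be computed with perfect privacy, and [9], [10] quantify the information revealed beyond the output. We use a measure of this kind. We know of no earlier determination of its growth rate for equilibrium seeking or for real linear systems.

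***Contributions.*** Let $L=\log(1/\varepsilon)$. For the random games and public-message algorithms of Section II, with $\varepsilon$ small and $L\ge N^2$, we prove that the least possible leakage lies between

$$\binom N2\Big(\log\frac{L}{N^2}-C\log\log L\Big)\quad\text{and}\quad\binom N2\Big(\log\frac{L}{N^2}+C\Big),$$

where $C$ is an absolute constant. Thus, for fixed $N$, a budget of $B\to\infty$ nats buys accuracy $\exp(-\exp((1+o(1))B/\binom N2))$ and no better. The main result is the lower bound, which assumes no continuity, noise model or iterative structure.

Several tools are borrowed. Geometrically decaying noise is used in [2], [11], and the covering bound on mutual information is from [12]. Lemma 2 is an overlap argument of the type used for Kakeya sets [13]. Our test statistic uses a sign as an instrumental variable, an idea that goes back to Wald [14].

Section II gives the model. Section III presents the algorithm, and Section IV proves the lower bound. Section V treats the ADMM of [1] and networks with secret links. Section VI concludes.

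## II. Problem Statement

Let $V=\{1,\dots,N\}$, $N\ge2$, be a set of players on a connected communication graph. Player $i$ has:

- the action set $\Omega_i=[-1,1]$ and the cost $J_i=x_i^2/2$;
- private data $\theta_i=(s_i,b_i)$, consisting of the *slopes* $s_i=(s_{ij})_{j\ne i}$ and the *offset* $b_i$;
- the private constraint

$$x_i=b_i+\sum_{j\ne i}s_{ij}x_j,\qquad\text{also written } a_i^Tx=b_i. \tag{1}$$

**Assumption 1.** The $s_{ij}$ are uniform on $[-\gamma,\gamma]$ with $\gamma=1/(4N)$, the $b_i$ are uniform on $[-\frac12,\frac12]$, and all are independent.

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $|B|$ is the Lebesgue measure of a set $B$. Logarithms are natural. The constants $C$ and those in $O(\cdot)$ are absolute.

Let $S=[s_{ij}]$, with zero diagonal, and $A=I-S$. Then

$$\|S\|,\ \|S\|_2\le\tfrac14,\qquad (3/4)^N\le\det A\le(5/4)^N .$$

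For every $x_{-i}\in\Omega_{-i}$, player $i$ has exactly one feasible action. The unique GNE is therefore $x^*=A^{-1}b$, and $\|x^*\|\le2/3$. These games satisfy the feasibility, convexity and cocoercivity conditions of [1, Assumptions 3 and 4].

**Definition 1.** An *algorithm* has finitely many steps $t=1,\dots,T$. At each step a prescribed player sends a real vector. This message is a Borel function of that player's data, its private random seed, a public seed $\Pi_0$ and the earlier messages. The seeds are independent of each other and of the data.

The *transcript* $\Pi_t$ consists of $\Pi_0$ and the first $t$ messages, and $\Pi=\Pi_T$. The algorithm is *$\varepsilon$-accurate* if $\mathbb E\|\hat x-x^*\|\le\varepsilon$ for some function $\hat x$ of $\Pi$.

Messages may be empty, so the definition covers any graph and any schedule. It also covers an iterative method that transmits its actions, once it is stopped at an accurate iterate.

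**Definition 2.** The *leakage* of an algorithm is the conditional mutual information $\mathrm{Leak}=I(\theta;\Pi\mid x^*)$.

Let $h$ denote differential entropy, equal to $-\infty$ when there is no density. Since $b=Ax^*$,

$$\mathrm{Leak}=h(S\mid x^*)-h(S\mid\Pi,x^*). \tag{2}$$

The first term satisfies

$$h(S\mid x^*)=h(S)-\mathbb E\log\det A-h(x^*)\ge-N(N-1)\log(2N)-N\log\tfrac52. \tag{3}$$

## III. Distributed Low-Leakage Algorithm

Each player hides its best response under noise of the same size as the current error.

1. ***Initialization Step:*** All players set $y(0)=0\in\mathbb R^N$.
2. ***Action Update Step:*** In round $k$, player $i$ draws an independent standard Gaussian $\xi_i(k)$ and computes
$$y_i(k)=b_i+\sum_{j\ne i}s_{ij}y_j(k-1)+2^{-k}\xi_i(k).$$
3. ***Communication Step:*** The value $y_i(k)$ is relayed to all players. Relaying adds no information to the transcript.

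The output is $\hat x=y(\bar k)$, where $\bar k=\lceil\log_2(2\sqrt N/\varepsilon)\rceil$.

**Theorem 1.** *Under Assumption 1, if $L=\log(1/\varepsilon)\ge N^2$, this algorithm is $\varepsilon$-accurate and*
$$\mathrm{Leak}\le\binom N2\Big(\log\frac L{N^2}+C\Big).$$

*Proof.* The scaled error $e(k)=2^k(y(k)-x^*)$ obeys
$$e(k)=2Se(k-1)+\xi(k),\qquad e(0)=-x^*.$$
Given the data, its covariance is at most $\frac43I$ and its mean has squared Euclidean norm at most $4^{-k}N$. Hence $\mathbb E\|\hat x-x^*\|\le2\sqrt N\,2^{-\bar k}\le\varepsilon$.

Let $P_{S,x}$ be the law of the process
$$y(k)=x+S(y(k-1)-x)+2^{-k}\xi(k),\qquad 1\le k\le\bar k.$$
Given the data, the transcript has law $P_{S,x^*}$. The chain rule for relative entropy gives, for fixed data,
$$D(P_{S,x^*}\,\|\,P_{S',x^*})=2\sum_{k=0}^{\bar k-1}\mathbb E\|(S-S')e(k)\|_2^2\le3(\bar k+N)\|S-S'\|_F^2 .$$

Take a grid of matrices that approximates each slope to within $(\bar k+N)^{-1/2}$. It needs at most $1+\gamma\sqrt{\bar k+N}$ values per slope. Let $\bar P_x$ be the uniform mixture of the $P_{S',x}$ over this grid. Then
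$$\mathrm{Leak}\le\mathbb E\,D(P_{S,x^*}\,\|\,\bar P_{x^*})\le N(N-1)\Big(\log\big(1+\gamma\sqrt{\bar k+N}\big)+3\Big).$$
Finally, $L\ge N^2$ implies $1+\gamma\sqrt{\bar k+N}=O(\sqrt L/N)$. ∎

## IV. Lower Bound Proof

**Theorem 2.** *There are absolute constants $\varepsilon_0,C>0$ such that, under Assumption 1, every $\varepsilon$-accurate algorithm with $0<\varepsilon\le\varepsilon_0$ satisfies*
$$\mathrm{Leak}\ge\binom N2\Big(\log\frac L{N^2}-C\log\log L\Big),\qquad L=\log(1/\varepsilon).$$

The main part of the proof concerns two players. We show that, unless much has already leaked, neither offset can become known far more precisely than the other. The algorithm must then pass through almost $L$ scales, and each scale supplies a new observation about the slopes. The general case follows by charging every pair of players.

### A. Two lemmas

The first lemma is the standard rectangle property of protocols.

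**Lemma 1.** *If the players' data are independent, they are conditionally independent given $\Pi_t$. The conditional law of a player's data changes only at steps where that player speaks.*

*Proof.* Append each private seed to its owner's data and use induction on $t$. Given $\Pi_{t-1}$ the law is a product, and the next message is a function of one factor. Conditioning on it changes only that factor. ∎

The second lemma concerns a family of lines with at most one line of each slope. It says that few of the lines pass near two distant points of high multiplicity.

**Lemma 2.** *Let $D\subset[-\frac12,\frac12]$ and $\mu:D\to\mathbb R$ be Borel, let $r>0$, and let $M\ge4$ be an integer. For $x\in r\mathbb Z^2$ put*
$$\Gamma(x)=\{s\in D:\ |x_1-sx_2-\mu(s)|\le2r\},$$
*and call $x$ heavy if $|\Gamma(x)|>2/M$. Let $B$ be the union of the sets $\Gamma(x)\cap\Gamma(y)$ over heavy $x,y$ with $\|x-y\|>M^6r/3$. Then $|B|\le128/M^2$.*

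*Proof.* For $z\ne0$ and $u>0$,
$$\big|\{s\in[-\tfrac12,\tfrac12]:|z_1-sz_2|\le u\}\big|\le2u/\|z\|. \tag{4}$$
This is clear if $\|z\|=|z_2|$. Otherwise $|z_1-sz_2|\ge\|z\|/2$, so the set is empty unless the right side is at least $1$.

By (4), $|\Gamma(x)\cap\Gamma(y)|\le8r/\|x-y\|$. Put $d=4M^2r$. If $M$ heavy points were pairwise more than $d$ apart, the union of their sets would have measure greater than $2-\binom M2 8r/d\ge1$, which is impossible. So there are fewer than $M$ centers such that every heavy point is within $d$ of one of them.

Let $s\in B$, with witnesses $x,y$, and let $z$ be the difference of their centers. Then
$$|z_1-sz_2|\le4r+3d\le4d,\qquad \|z\|\ge M^6r/3-2d\ge M^6r/4.$$
By (4), each of the fewer than $M^2$ choices of $z$ accounts for measure at most $128/M^4$. ∎

### B. Two players

The next statement allows more general distributions than Assumption 1, as the reduction will require.

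**Proposition 1.** *Let $(s_1,b_1)$ and $(s_2,b_2)$ be independent, with $|s_i|\le\frac12$. Suppose that $b_i$ has a conditional density at most $2$ given $s_i$. Let $x^*$ solve $a_i^Tx=b_i$, $i=1,2$, where $a_1=(1,-s_1)^T$ and $a_2=(-s_2,1)^T$. For an $e^{-n}$-accurate algorithm, put*
$$h_1=h(s_1\mid s_2,\Pi,x^*),\qquad h_2=h(s_2\mid s_1,\Pi,x^*).$$
*If $n$ exceeds an absolute constant, then $h_1+h_2\le-\log n+C\log\log n$.*

*Proof.* Set
$$\nu=\log n,\quad M=\lceil e^{\nu^2}\rceil,\quad K=M^6,\quad r_l=K^{-l},\quad m=\Big\lfloor\frac n{12\log K}\Big\rfloor .$$
Then $m=\Theta(n/\nu^2)$ and $r_{6m}\ge e^{-n/2}$. Call an event *rare* if its probability is $O(1/\nu)$. Since $h_1,h_2\le0$, we may assume that $h_1,h_2\ge-\nu$.

Gibbs' inequality gives $h_1\le-\mathbb E\log q(s_1)$ for every subprobability density $q$ on $[-\frac12,\frac12]$ determined by $(s_2,\Pi,x^*)$. It has the following consequence, which also holds with the players exchanged.

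**(F)** *If a set $B$ is determined by $(s_2,\Pi,x^*)$ and $|B|\le M^{-1/2}$, then $\{s_1\in B\}$ is rare.*

Indeed, $q=\frac12(1+\sqrt M\,\mathbf 1_B)$ gives $-\nu\le\log2-\frac12\Pr(s_1\in B)\log M$.

**Step 1: Concentration times.** Fix Borel versions of the conditional law of $b_i$ given $s_i=s$ and $\Pi_t$, defined for all $s\in[-\frac12,\frac12]$ and all transcripts. We call these laws *posteriors*. Let $Q_i(s,t)$ be the closed interval between the first and third quartiles of the posterior.

This interval has mass at least $\frac12$. Each closed half-line leading outward from one of its endpoints has mass at least $\frac14$. In particular, every closed interval of mass greater than $\frac34$ contains $Q_i(s,t)$.

For $1\le l\le6m$, define
$$\tau_l^i(s)=\min\{t\le T:\ |Q_i(s,t)|\le r_l\},\qquad\tau_l^i=\tau_l^i(s_i),$$
with $\min\emptyset=\infty$. The density bound gives $|Q_i(s_i,0)|\ge\frac14$, so $\tau_l^i\ge1$. By Lemma 1, player $i$ speaks at step $\tau_l^i$ when it is finite. The half-line property gives
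$$\mathbb E|Q_i(s_i,T)|\le4\,\mathbb E|b_i-a_i^T\hat x|\le6e^{-n}.$$
By Markov's inequality, all the $\tau_l^i$ are finite outside a rare event.

**Step 2: Concentration of one offset locates the other.** Let $j=3-i$. We construct closed, possibly empty intervals $Y_l^j$ of length at most $r_{l-1}$, determined by $(s_1,s_2,\Pi_{\tau_l^i})$, such that
$$\{\tau_l^i<\infty\text{ and }b_j\notin Y_l^j\text{ for some }i,l\}\quad\text{is rare.} \tag{5}$$

By symmetry take $i=1$. Fix $l$. For each $t$, apply Lemma 2 with
$$r=r_l,\qquad D=\{s:\tau_l^1(s)\le t\},\qquad\mu(s)=\text{the midpoint of }Q_1(s,\tau_l^1(s)).$$
The resulting sets $\Gamma_t(x)$ and $B_t$ are determined by $\Pi_t$ and increase with $t$.

Let $\bar x\in r\mathbb Z^2$ be obtained by rounding $x^*$. Let $B'$ be the union of those $\Gamma_t(\bar x)$ that have measure at most $2/M$. These sets are nested, so $|B'|\le2/M$.

Let $\mathcal F$ be the event that $s_1\in B_T\cup B'$ for some $l$. The union of these sets over $l$ has measure at most $6m(128/M^2+2/M)\le M^{-1/2}$. By (F), $\mathcal F$ is rare.

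Suppose $\tau=\tau_l^1$ is finite. Let $H$ be the set of grid points $x$ that are heavy at time $\tau$ and satisfy $s_1\in\Gamma_\tau(x)$. If $s_1\in B_\tau$ or $H=\emptyset$, put $Y_l^2=\emptyset$. Otherwise $H$ has diameter at most $Kr/3$, and we let $Y_l^2$ be the convex hull of $\{a_2^Tx:x\in H\}$, enlarged by $r$ at both ends. Its length is at most $Kr/2+2r\le r_{l-1}$.

We claim that $b_2\notin Y_l^2$ and $b_1\in Q_1(s_1,\tau)$ together imply $\mathcal F$. For both players $|a_i^T\bar x-b_i|\le3r/4$, so the second condition gives $s_1\in\Gamma_\tau(\bar x)$. There are two cases.

- If $\bar x$ is not heavy at time $\tau$, then $s_1\in B'$.
- If it is heavy, then $\bar x\in H$. Now $b_2\notin Y_l^2$ forces $s_1\in B_\tau\subset B_T$.

By Lemma 1, the event $b_1\in Q_1(s_1,\tau)$ has conditional probability at least $\frac12$ given $(s_1,s_2,b_2,\Pi_\tau)$. So whenever $b_2\notin Y_l^2$ for some $l$ with $\tau_l^1<\infty$, the martingale $\Pr(\mathcal F\mid s_1,s_2,b_2,\Pi_t)$ reaches $\frac12$. By Doob's maximal inequality, this has probability at most $2\Pr(\mathcal F)$. This proves (5).

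**Step 3: The two offsets pass through the scales together.** Let $\mathcal E_0$ be the event that all $\tau_l^i$ are finite and $b_j\in Y_l^j$ for all $j,l$. Put
$$\mathcal E_1=\mathcal E_0\cap\{\Pr(\mathcal E_0\mid s_1,s_2,\Pi_t)\ge\tfrac78\text{ for all }t\}.$$
By Doob's inequality again, the complement of $\mathcal E_1$ is rare.

On $\mathcal E_1$, the interval $Y_l^j$ has posterior mass at least $\frac78$ at every time $t\ge\tau_l^i$. It therefore contains $Q_j(s_j,t)$. Player $j$ is silent at step $\tau_l^i$, so its posterior was the same one step earlier. Hence
$$\tau_{l-1}^j<\tau_l^i\qquad(2\le l\le6m). \tag{6}$$

For $k=1,\dots,m$ and $l=6k-3$, define $t_k=\min\{\tau_l^1,T\}$ and $\rho_k=r_l$. On $\mathcal E_1$, (6) gives
$$\tau_{l-1}^2<t_k<\tau_{l+1}^2<\tau_{l+2}^1 .$$
Put $Z_{1k}=Y_{l-1}^1$ and $Z_{2k}=Y_l^2$. On $\mathcal E_1$, for both players:

- $|Q_i(s_i,t_k)|>K^{-2}\rho_k$ and $|Z_{ik}|\le K^2\rho_k$;
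- $Z_{ik}$ contains $b_i$ and $Q_i(s_i,t_k)$, and has posterior mass at least $\frac78$ at time $t_k$.

**Step 4: Each scale supplies an unpredictable sign.** Let $\omega=(\omega_{ik})$ be independent uniform variables on $(0,1)$, independent of everything else. Let $z_{ik}$ be the point at relative position $\omega_{ik}$ in $Q_i(s_i,t_k)$. Let $\mathcal E_2$ be the part of $\mathcal E_1$ on which
$$K^{-3}\rho_k\le|b_i-z_{ik}|\le K^2\rho_k\qquad\text{for all }i,k. \tag{7}$$
On $\mathcal E_1$ the upper bounds hold, and each lower bound fails with conditional probability at most $2/K$. So the complement of $\mathcal E_2$ is rare.

Let $\chi_{ik}=\mathbf 1\{b_i>z_{ik}\}$. Condition the time-$t_k$ posterior of $b_i$ on the observed values of $\chi_{i1},\dots,\chi_{i,k-1}$, and let $p_{ik}$ be the resulting mass of $(z_{ik},\infty)$. If the conditioning event is null, put $p_{ik}=\frac12$. Define
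$$G_{ik}=\chi_{ik}-p_{ik}.$$

On $\mathcal E_2$, every $k'<k$ satisfies $|b_i-z_{ik'}|\ge K^3\rho_k>|Z_{ik}|$. All points of $Z_{ik}$ therefore have the same earlier signs as $b_i$. Within $Z_{ik}$, each side of $z_{ik}$ has posterior mass at least $\frac14-\frac18$. Thus $\frac18\le p_{ik}\le\frac78$, and on $\mathcal E_2$
$$G_{ik}\,\operatorname{sign}(b_i-z_{ik})\ge\tfrac18. \tag{8}$$

**Step 5: A test for the slope.** Let $F_k$ be the odd nondecreasing function given for $v>0$ by
$$F_k(v)=\min\Big\{1,\ \max\Big\{0,\ \frac{\log(K^4v/\rho_k)}{7\log K}\Big\}\Big\}.$$
Suppose that $|v|$ lies in the range (7) and $0<\delta\le\frac12$. Moving $v$ by at least $\delta|v|$, in either direction, then changes $F_k(v)$ by at least $\delta/(14\log K)$.

For $\sigma,u\in[-\frac12,\frac12]$, define
$$W(\sigma,u)=\sum_{k=1}^mG_{2k}\,F_k\big(x_1^*-\sigma x_2^*-z_{1k}+\eta\,(b_2-z_{2k})\big),\qquad\eta=\frac{\sigma-u}{1-us_2}.$$
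Here $t_k$, $z_{ik}$ and $G_{2k}$ are computed with $\sigma$ in place of $s_1$. Thus $\sigma$ is used to design the test, and $u$ is the slope being tested. Since $b_2=a_2^Tx^*$, the whole function $W$ is determined by
$$\mathcal O=(s_2,\Pi,x^*,\omega).$$

*The true slope passes.* Let $\sigma$ be either a constant or $s_1$, and take $u=s_1$. Direct substitution gives
$$x_1^*-\sigma x_2^*+\eta b_2=\frac{1-\sigma s_2}{1-s_1s_2}\,b_1 .$$
So the argument of $F_k$ is determined by
$$\mathcal H_k=(\omega,\theta_1,s_2,\Pi_{t_k},\chi_{21},\dots,\chi_{2,k-1}).$$
The $t_k$ are nondecreasing stopping times once $s_1$ is given, so the $\mathcal H_k$ generate a filtration. By Lemma 1, $\mathbb E[G_{2k}\mid\mathcal H_k]=0$. The terms of $W(\sigma,s_1)$ are therefore martingale differences bounded by $1$. With $w=2\sqrt{m\log M}$, the Azuma–Hoeffding inequality gives
$$\Pr(|W(\sigma,s_1)|>w)\le2e^{-w^2/(2m)}=2/M^2. \tag{9}$$

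*Distant slopes fail.* Take $\sigma=s_1$ and work on $\mathcal E_2$. Let $\Lambda$ be a median of the $m$ ratios $|b_2-z_{2k}|/|b_1-z_{1k}|$. Put
$$\delta=\frac{672\,w\log K}m=O(\nu^4/\sqrt n).$$

Suppose $|u-s_1|\ge2\delta/\Lambda$. Then $|\eta|\ge\delta/\Lambda$, so $|\eta(b_2-z_{2k})|\ge\delta|b_1-z_{1k}|$ for at least $m/2$ indices. Moreover,
$$W(s_1,u)-W(s_1,s_1)=\sum_kG_{2k}\big[F_k(b_1-z_{1k}+\eta(b_2-z_{2k}))-F_k(b_1-z_{1k})\big].$$
By (8) and monotonicity, every nonzero term has the sign of $\eta$. Hence
$$|W(s_1,u)-W(s_1,s_1)|\ge\frac m2\cdot\frac18\cdot\frac\delta{14\log K}=3w.$$
Together with (9), this shows that outside a rare event
$$\{u:|W(s_1,u)|\le w\}\subset[s_1-2\delta/\Lambda,\ s_1+2\delta/\Lambda]. \tag{10}$$

**Step 6: From the test to entropy.** Let $f$ be the conditional density of $s_1$ given $\mathcal O$. It exists because $h_1>-\infty$, and it does not depend on $\omega$. By (F), the event $f(s_1)>M$ is rare. Applying (9) to constant $\sigma$ gives
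$$\begin{aligned}
&\mathbb E\Big[\mathbf 1\{f(s_1)\le M\}\int\mathbf 1\{|W(s_1,u)|>w\}f(u)\,du\Big]\\
&\qquad\le M\,\mathbb E\iint\mathbf 1\{|W(\sigma,u)|>w\}f(u)\,du\,d\sigma\\
&\qquad=M\int_{-1/2}^{1/2}\Pr(|W(\sigma,s_1)|>w)\,d\sigma\le2/M .
\end{aligned}$$

By Markov's inequality, the left set in (10) has $f$-mass greater than $\frac12$ outside a rare event. The smallest median $\hat s_1$ of $f$ then satisfies
$$\Delta_1:=|s_1-\hat s_1|\le2\delta/\Lambda.$$
Although the test was designed using $s_1$, the estimate $\hat s_1$ depends only on $(s_2,\Pi,x^*)$.

Now exchange the players in Step 5 and in the preceding argument, keeping the same definitions of $t_k$ and $z_{ik}$. This is permitted because (7) and (8) hold for both players, and it replaces $\Lambda$ by $1/\Lambda$. We obtain a function $\hat s_2$ of $(s_1,\Pi,x^*)$ with $\Delta_2:=|s_2-\hat s_2|\le2\delta\Lambda$ outside a rare event. Thus, outside a rare event,
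$$\Delta_1\Delta_2\le4\delta^2=O(\nu^8/n).$$

Apply Gibbs' inequality with $q_i(u)=[2\log(1+n)\,(|u-\hat s_i|+1/n)]^{-1}$. Since $\Delta_i\le1$ always,
$$\begin{aligned}
h_1+h_2&\le\mathbb E\log(\Delta_1\Delta_2+3/n)+O(\log\nu)\\
&\le(1-O(1/\nu))\log(C\nu^8/n)+O(\log\nu)=-\nu+O(\log\nu).\qquad∎
\end{aligned}$$

### C. Proof of Theorem 2

We may assume that the leakage is finite.

**Separating the players.** Let $\phi$ be the density of one player's data. The density of $(S,x^*)$ is $\det A\,\prod_i\phi(s_i,a_i^Tx^*)$. Reweight the probability law by a constant multiple of $1/\det A$. Under the new law the data are independent given $x^*$. By Lemma 1, they are also independent given $(\Pi,x^*)$.

Under the original law, the conditional density of $S$ given $(\Pi,x^*)$ is therefore
$$g(S)\prod_if_i(s_i),\qquad \kappa^{-1}\le g\le\kappa,\quad\kappa=(5/3)^N,$$
where the $f_i$ are probability densities. The conditional density of $s_i$, given the other rows as well, is at most $\kappa^2f_i(s_i)$. Given $x^*$, knowing those rows is equivalent to knowing $\theta_{-i}$. Taking logarithms and expectations yields
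$$h(S\mid\Pi,x^*)\le\sum_ih(s_i\mid\theta_{-i},\Pi,x^*)+(2N+1)\log\kappa. \tag{11}$$

**Reducing to a pair.** Fix $i\ne j$ and put $R=V\setminus\{i,j\}$. The constraints of the players in $R$ give $x_R=x_iu+x_jv+y$, where
$$(u,v,y)=(I-S_{RR})^{-1}(S_{Ri},S_{Rj},b_R),\qquad\|u\|,\|v\|\le4\gamma/3 .$$
If $R$ is empty, all terms involving it are zero. The constraint of player $i$ becomes $x_i=\tilde b_{ij}+\tilde s_{ij}x_j$, with
$$\tilde s_{ij}=\frac{s_{ij}+S_{iR}v}{1-S_{iR}u},\qquad\tilde b_{ij}=\frac{b_i+S_{iR}y}{1-S_{iR}u}.$$
Here $|S_{iR}u|,|S_{iR}v|\le\gamma/3\le1/24$. So $|\tilde s_{ij}|\le\frac14$, and $\tilde b_{ij}$ has density at most $2$ given $(s_i,\theta_R)$. The same holds for player $j$.

Conditional on $\theta_R$, the two reduced constraints satisfy the hypotheses of Proposition 1. The transcript is that of a two-player algorithm for them. Each of the two players uses its seed to draw its full data from their conditional law, and player $i$ also simulates the players in $R$.

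With probability at least $1-\sqrt\varepsilon$ over $\theta_R$, the conditional expected error is at most $\sqrt\varepsilon$. For those values, apply Proposition 1 with $n=L/2$. For the others, the entropies are at most $0$. Since further conditioning reduces entropy,
$$h(\tilde s_{ij}\mid\theta_{-i},\Pi,x^*)+h(\tilde s_{ji}\mid\theta_{-j},\Pi,x^*)\le-\log L+C\log\log L. \tag{12}$$

**Adding the pairs.** For fixed $\theta_{-i}$, consider the map $\Phi:s_i\mapsto(\tilde s_{ij})_{j\ne i}$ on the cube $[-\gamma,\gamma]^{N-1}$. Its derivatives satisfy
$$\Big|\frac{\partial\tilde s_{ij}}{\partial s_{ij}}-1\Big|\le\frac1{23},\qquad
\Big|\frac{\partial\tilde s_{ij}}{\partial s_{il}}\Big|=\Big|\frac{v_l+\tilde s_{ij}u_l}{1-S_{iR}u}\Big|\le2\gamma\quad(l\in R).$$
Thus $\|D\Phi-I\|<\frac23$. It follows that $\Phi$ is injective on the cube and $|\det D\Phi|\ge3^{-N}$. The change-of-variables formula and subadditivity give
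$$h(s_i\mid\theta_{-i},\Pi,x^*)\le\sum_{j\ne i}h(\tilde s_{ij}\mid\theta_{-i},\Pi,x^*)+N\log3 .$$
Sum over $i$ and use (11) and (12) to obtain
$$h(S\mid\Pi,x^*)\le\binom N2(-\log L+C\log\log L)+O(N^2).$$
Substituting this and (3) into (2) proves the theorem. ∎

## V. Applications

**The ADMM algorithm.** Run [1, Algorithm 1] on (1) with public parameters and deterministic initial values. In its Step 8, every term except the constraint residual can be computed from transmitted quantities. After the second exchange, the listener therefore knows $a_i^Ty-b_i=a_i^T(y-x^*)$ at the known point $y=(x_i^i(1),x_{-i}^i(0))$.

Almost surely $y_{-i}\ne x_{-i}^*$. Given $x^*$, this confines $s_i$ to a hyperplane, so the leakage with real messages is infinite. Theorems 1 and 2 show how far a different design can improve on this.

**Secret links.** Suppose that each message is seen only by its sender and receiver, while the seeds remain independent. Some leakage between the players themselves is still unavoidable.

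**Corollary 1.** *Under Assumption 1, split $V$ into two nonempty coalitions $P,P'$. Let $\Pi^c$ consist of the public seed and the messages between the coalitions. Suppose that some function of $\Pi^c$ estimates $x^*$ with expected error at most $\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Then*
$$I(\theta_P;\Pi^c\mid\theta_{P'},x^*)+I(\theta_{P'};\Pi^c\mid\theta_P,x^*)\ge\log\frac L{N^2}-C\log\log L .$$

The hypothesis holds for every split when players send their estimates of all actions to their neighbors, as in [1], and these estimates are $\varepsilon$-accurate.

*Proof.* Choose $i\in P$ and $j\in P'$. Given $\theta_R$, player $i$ can simulate $P$ and player $j$ can simulate $P'$. Hence (12) holds with $\Pi^c$ in place of $\Pi$. By the chain rule and data processing,
$$I(\theta_P;\Pi^c\mid\theta_{P'},x^*)\ge h(\tilde s_{ij}\mid\theta_{-i},x^*)-h(\tilde s_{ij}\mid\theta_{-i},\Pi^c,x^*).$$

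Given $\theta_{-i}$, the variable $\tilde s_{ij}$ has density at most $1/\gamma$, and $x^*$ is determined by $x_i^*$. Since $(A^{-1})_{ii}\ge\frac23$,
$$I(s_i;x_i^*\mid\theta_{-i})\le\log2-\mathbb E\log(A^{-1})_{ii}\le\log3 .$$
So $h(\tilde s_{ij}\mid\theta_{-i},x^*)\ge\log(\gamma/3)$. Add the symmetric inequality for $P'$ and apply (12). ∎

## VI. Conclusions

Consider the random games (1) with a fixed number of players, public messages and no shared secrets. Locating the GNE to accuracy $\varepsilon$ costs $(1+o(1))\log\log(1/\varepsilon)$ nats per pair of players, beyond the equilibrium itself. No algorithm in this model does better, and noisy best responses achieve this rate. The result is information-theoretic and does not exclude secrecy against a computationally bounded listener.

Two questions remain open: whether the $\log\log\log(1/\varepsilon)$ gap between Theorems 1 and 2 can be closed, and what the sharp constant in Corollary 1 is for larger coalitions.

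## References

[1] F. Salehisadaghiani and L. Pavel, "Generalized Nash equilibrium problem by the alternating direction method of multipliers," arXiv:1703.08509, 2017.

[2] Y. Liu, J. Wu, I. Manchester, and G. Shi, "Dynamical privacy in distributed computing, Part I: Privacy loss and PPSC mechanism," arXiv:1902.06966, 2019.

[3] S. Gade, A. Winnicki, and S. Bose, "On privatizing equilibrium computation in aggregate games over networks," arXiv:1912.06296, 2019.

[4] S. Gade, J. Liu, and N. H. Vaidya, "A private and finite-time algorithm for solving a distributed system of linear equations," arXiv:2004.04680, 2020.

[5] S.-A. Yin, "Input-to-state stability framework for fully distributed primal-dual dynamics for quadratic GNEPs without multiplier consensus," arXiv:2609.06983, 2026.

[6] M. Liu, G. Farina, and A. Ozdaglar, "Differentially private equilibrium finding in polymatrix games," arXiv:2503.09538, 2025.

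[7] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," arXiv:1906.05832, 2019.

[8] E. Kushilevitz, "Privacy and communication complexity," *SIAM J. Discrete Math.*, vol. 5, 1992.

[9] R. Bar-Yehuda, B. Chor, E. Kushilevitz, and A. Orlitsky, "Privacy, additional information, and communication," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[10] H. Klauck, "On quantum and approximate privacy," arXiv:quant-ph/0110038, 2001.

[11] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," in *Proc. ICDCN*, 2015.

[12] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[13] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[14] A. Wald, "The fitting of straight lines if both variables are subject to error," *Ann. Math. Statist.*, vol. 11, 1940.
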